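# On an elementary proof of Bernstein's inequality for self-adjoint operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Minsker's dimension-free Bernstein inequalities for sums of bounded self-adjoint random matrices, both for independent centered summands and for martingale differences. Nothing is lost in the constants, and the results carry over to Hilbert–Schmidt operators with trace-class variance. Neither Lieb's concavity theorem nor the Golden–Thompson inequality is needed: we differentiate the matrix exponential once and apply the Cauchy–Schwarz inequality.

## 1. Introduction

Exponential bounds for $\mathbb P(\|\sum_i X_i\|>t)$, where the $X_i$ are centered self-adjoint random matrices of norm at most one, usually rest on a substantial theorem of matrix analysis. R. Ahlswede and A. Winter [AW02] and R. Oliveira [Oli10] used the Golden–Thompson inequality. J. Tropp [Tro11, Tro12] reached the exponent of the scalar Bernstein inequality through Lieb's concavity theorem [Lie73]. Exchangeable pairs [MJCFT14] avoid both tools, but give a Bernstein inequality with a weaker exponent.

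Refining [HKZ12], S. Minsker [Min11] replaced the dimension in Tropp's bounds by a trace quantity. His argument was streamlined in [Tro15, Chapter 7]. The simplest version known to us is due to D. Martinez-Taboada and A. Ramdas [MR26], who also improved the constant. All three proofs depend on Lieb's theorem and on operator monotonicity of the logarithm.

This note proves both theorems of [Min11] without these tools. We use only a lower and an upper Taylor estimate for $\operatorname{tr}e^{A+sX}$, and obtain the two from a single short computation. After taking expectations, the upper estimate for a random increment coincides with the lower estimate for a deterministic one. The closest precedent we know for this cancellation is in continuous time: E. Bacry, S. Gaïffas and J.-F. Muzy [BGM16] avoid Lieb's theorem, for martingales with a continuous compensator, by combining Itô's formula with the Golden–Thompson inequality. Summand-by-summand Taylor estimates also appear in [Tro26], where they rely on Stahl's theorem.

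Our contribution is the proof; the tail bounds themselves are known. We treat independent summands first, then martingales and operators, and finish with an application to integral operators.

## 2. Bernstein's inequality for independent summands

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $S_k:=X_1+\dots+X_k$. For $\sigma,t>0$, let
$$
\phi(\theta):=e^\theta-\theta-1,\qquad
\Psi_\sigma(t):=\frac{t^2/2}{\sigma^2+t/3},\qquad
H_\sigma(t):=\max_{\theta\ge0}\big(\theta t-\phi(\theta)\sigma^2\big).
$$
The maximum is attained at $\theta_*=\log(1+t/\sigma^2)$. Since $m!\ge2\cdot3^{m-2}$ for $m\ge 2$, we have $\phi(\theta)\le\frac{\theta^2/2}{1-\theta/3}$ on $[0,3)$. The choice $\theta=t/(\sigma^2+t/3)$ then gives the classical estimate
$$
H_\sigma(t)\ge\Psi_\sigma(t).\tag{2.1}
$$

**Theorem 2.1.** *Suppose that $X_1,\dots,X_n$ are independent self-adjoint $d\times d$ random matrices with $\mathbb EX_i=0$ and $\|X_i\|\le1$ a.s. Put $V:=\sum_{i=1}^n\mathbb EX_i^2$, and let $\sigma>0$ and $r\ge1$ satisfy $\|V\|\le\sigma^2$ and $\operatorname{tr}V\le r\sigma^2$. Then, for every $t>0$,*
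$$
\mathbb P(\|S_n\|>t)\le2r\,e^{-H_\sigma(t)}\le2r\,e^{-\Psi_\sigma(t)}.
$$

**Remarks.**

1. Taking $\sigma^2=\|V\|$ and $r=\operatorname{tr}V/\|V\|$ gives Theorem 2.1 of [Min11], without its extra factor $r_\sigma(t)>1$.
2. This sharper form is due to [MR26, Corollary 5.3]. The use of $\cosh$ at the end of the proof is also taken from that paper.

**Proof.** Noncommutativity is handled entirely by the following lemma.

**Lemma 2.2.** *For any self-adjoint $d\times d$ matrices $A$ and $X$,*
$$
\operatorname{tr}e^{A+X}\ge\operatorname{tr}\big[e^A(I+X)\big].\tag{2.2}
$$
*If in addition $\|X\|\le1$, then for all $\theta\ge0$,*
$$
\operatorname{tr}e^{A+\theta X}\le\operatorname{tr}\big[e^A\big(I+\theta X+\phi(\theta)X^2\big)\big].\tag{2.3}
$$

*Proof of the lemma.* Consider the real functions
$$
f_k(s):=\operatorname{tr}\big(X^ke^{A+sX}\big),\qquad k=0,1,2.
$$
Fix $s$, and write all matrices in an orthonormal eigenbasis $u_1,\dots,u_d$ of $A+sX$, with eigenvalues $\lambda_1,\dots,\lambda_d$. At this point, the derivative of $(A+sX)^m$ has entries $X_{ij}\sum_{a+b=m-1}\lambda_i^a\lambda_j^b$. Summing the exponential series gives
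$$
f_k'(s)=\sum_{i,j}L_{ij}\,X_{ij}\overline{(X^k)_{ij}},\qquad
L_{ij}:=\frac{e^{\lambda_i}-e^{\lambda_j}}{\lambda_i-\lambda_j}>0,
$$
where $L_{ij}:=e^{\lambda_i}$ if $\lambda_i=\lambda_j$. In particular, $f_0'=f_1$ and $f_1'\ge0$. Hence $f_0(1)\ge f_0(0)+f_1(0)$, which is (2.2).

Now let $\|X\|\le1$ and $k\in\{1,2\}$. The number $L_{ij}$ is the average of the convex function $e^x$ between $\lambda_i$ and $\lambda_j$, so $L_{ij}\le(e^{\lambda_i}+e^{\lambda_j})/2$. Since $|X_{ij}|\,|(X^k)_{ij}|$ is symmetric in $i$ and $j$, the Cauchy–Schwarz inequality yields
$$
f_k'(s)\le\sum_je^{\lambda_j}\sum_i|X_{ij}|\,|(X^k)_{ij}|
\le\sum_je^{\lambda_j}|Xu_j|\,|X^ku_j|
\le\sum_je^{\lambda_j}|Xu_j|^2=f_2(s).
$$
Thus $f_0''\le f_2$ and $f_2'\le f_2$, and so $f_0''(s)\le e^sf_2(0)$ for $s\ge0$. Integrating twice, we get $f_0(\theta)\le f_0(0)+\theta f_1(0)+\phi(\theta)f_2(0)$, which is (2.3). $\square$

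We return to the theorem. Let $\theta\ge0$, and let $A$ be a fixed self-adjoint matrix. Take expectations in (2.3), and then apply (2.2) with $\phi(\theta)\mathbb EX_k^2$ in place of $X$:
$$
\mathbb E\operatorname{tr}e^{A+\theta X_k}
\le\operatorname{tr}\big[e^A\big(I+\phi(\theta)\mathbb EX_k^2\big)\big]
\le\operatorname{tr}e^{A+\phi(\theta)\mathbb EX_k^2}.\tag{2.4}
$$
By independence, we may use (2.4) conditionally on $X_1,\dots,X_{k-1}$, with $A=\theta S_{k-1}+\phi(\theta)\sum_{i>k}\mathbb EX_i^2$. Doing so for $k=n,\dots,1$, and likewise for the matrices $-X_i$, gives
$$
\mathbb E\operatorname{tr}e^{\pm\theta S_n}\le\operatorname{tr}e^{\phi(\theta)V}.
$$
The function $\cosh x-1$ is even and nonnegative, so
$$
\mathbb E\cosh(\theta\|S_n\|)-1
\le\mathbb E\operatorname{tr}\big(\cosh(\theta S_n)-I\big)
\le\operatorname{tr}\big(e^{\phi(\theta)V}-I\big)
\le r\big(e^{\phi(\theta)\sigma^2}-1\big).
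$$
The last step applies the chord bound $e^{cx}-1\le\frac{x}{\sigma^2}(e^{c\sigma^2}-1)$, valid for $0\le x\le\sigma^2$, to the eigenvalues of $V$. Since $r\ge1$ and $e^x\le2\cosh x$, we conclude that
$$
\mathbb Ee^{\theta\|S_n\|}\le2r\,e^{\phi(\theta)\sigma^2}.
$$
Markov's inequality with $\theta=\theta_*$, followed by (2.1), completes the proof. $\square$

**Remark.** The statements in Lemma 2.2 are known: (2.2) is Klein's inequality, and (2.3) also follows from the Golden–Thompson inequality. The derivative formula and the bound $f_0''\le f_2$ are standard; for the latter, see [KL24, Corollary 56]. The comparison of logarithmic and arithmetic means is combined with Cauchy–Schwarz in [PMT14, Appendix C].

The simplification comes from two observations that we have not found in earlier work. First, the estimate that gives $f_0''\le f_2$ also gives $f_2'\le f_2$, which makes Golden–Thompson unnecessary. Second, the chain (2.4) does the work of both Lieb's theorem and the monotonicity of the logarithm. The argument uses boundedness, and does not give the general subadditivity of matrix cumulants proved in [Tro12].

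## 3. Bernstein's inequality for martingale differences

For martingales, the proofs in [Min11] and [MR26] require one more tool, Jensen's inequality for trace functions. We follow the outline of [Min11], but use (2.4) for the supermartingale property and replace Jensen's inequality by linearity of expectation.

Let $(\mathcal F_i)_{i=0}^n$ be a filtration, and write $\mathbb E_i:=\mathbb E[\,\cdot\mid\mathcal F_i]$. For a nonnegative definite matrix $M$, set
$$
D(M):=\sum_j\min(\lambda_j(M),1).
$$

**Theorem 3.1.** *Suppose that $X_1,\dots,X_n$ are adapted self-adjoint $d\times d$ random matrices with $\mathbb E_{i-1}X_i=0$ and $\|X_i\|\le1$ a.s. Put $W_k:=\sum_{i=1}^k\mathbb E_{i-1}X_i^2$. Then, for all $\sigma,t>0$,*
$$
\mathbb P\big(\|S_n\|>t,\ \|W_n\|\le\sigma^2\big)
\le2D\Big(\frac t{\sigma^2}\mathbb EW_n\Big)\,e^{-\Psi_\sigma(t)}\Big(1+\frac6{\Psi_\sigma(t)^2}\Big).
$$

**Remarks.**

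1. This is Theorem 3.1 of [Min11], with the last factor as derived in display (3.6) there. In the notation of that paper, $D(M)=\operatorname{tr}p(-M)$.
2. When $\Psi_\sigma(t)\ge1$, the last factor is at most $1+6/\Psi_\sigma(t)$. For small $t$ the square cannot be dropped. Indeed, take $n=d=\sigma=1$ and $X_1=\pm2t$ with equal probabilities. The left side equals $1$, while the right side without the square would be $O(t)$.

**Proof.** Let $\theta=\theta_*$ and $Z_k:=\theta S_k-\phi(\theta)W_k$, so that $Z_0=0$. The matrix $A=\theta S_{k-1}-\phi(\theta)W_k$ is $\mathcal F_{k-1}$-measurable. Hence (2.4) holds for this $A$ with $\mathbb E_{k-1}$ in place of $\mathbb E$, and reads $\mathbb E_{k-1}\operatorname{tr}e^{Z_k}\le\operatorname{tr}e^{Z_{k-1}}$. It follows that
$$
\mathbb E\operatorname{tr}e^{Z_n}\le d.\tag{3.1}
$$

Put $M:=\frac t{\sigma^2}\mathbb EW_n$. Let $P$ be the (deterministic) orthogonal projector onto the span of the eigenvectors of $M$ with eigenvalues at most $1$, and define
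$$
\xi:=\operatorname{tr}\big[e^{Z_n}-P(I+Z_n)\big].
$$
We have $\mathbb EZ_n=-\phi(\theta)\mathbb EW_n$ and $\phi(\theta)\le e^\theta-1=t/\sigma^2$. Therefore (3.1) gives
$$
\mathbb E\xi\le\operatorname{tr}(I-P)+\operatorname{tr}(PM)=D(M).\tag{3.2}
$$

Let $z_j$ be the eigenvalues of $Z_n$, and let $p_j\in[0,1]$ be the diagonal entries of $P$ in a corresponding orthonormal eigenbasis. Then
$$
\xi=\sum_j\big[(1-p_j)e^{z_j}+p_j\phi(z_j)\big].
$$
Every term is nonnegative, and a term with $z_j\ge0$ is at least $\phi(z_j)$.

Write $y:=\Psi_\sigma(t)$. If $\lambda_{\max}(S_n)>t$ and $\|W_n\|\le\sigma^2$, then (2.1) shows that
$$
\lambda_{\max}(Z_n)\ge\theta t-\phi(\theta)\sigma^2\ge y>0,
$$
and hence $\xi\ge\phi(y)$. By Markov's inequality and (3.2), this event has probability at most $D(M)/\phi(y)$. The same bound holds for $-S_n$. Finally, $\phi(y)\ge y^2(1+y)/6$, so
$$
\frac1{\phi(y)}=e^{-y}\Big(1+\frac{1+y}{\phi(y)}\Big)\le e^{-y}\Big(1+\frac6{y^2}\Big).\qquad\square
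$$

**Remark.** Both theorems hold for self-adjoint Hilbert–Schmidt operators on a separable Hilbert space, with expectations taken in the weak sense, provided that $\sum_i\mathbb EX_i^2$ has finite trace. As in [Min11], we reduce to matrices by compression.

Let $Q_m$ be the projector onto the span of the first $m$ vectors of an orthonormal basis. The matrices $Q_mX_iQ_m$ have norm at most one. They remain independent and centered or, respectively, martingale differences for the same filtration. Moreover,
$$
(Q_mX_iQ_m)^2\preceq Q_mX_i^2Q_m.
$$
By the min–max principle, passing to these matrices does not increase any eigenvalue of $V$, $W_n$ or $\mathbb EW_n$. The original right-hand sides therefore bound
$$
\mathbb P(\|Q_mS_nQ_m\|>t)\quad\text{and}\quad\mathbb P\big(\|Q_mS_nQ_m\|>t,\ \|W_n\|\le\sigma^2\big),
$$
respectively. Since $\|Q_mS_nQ_m\|$ increases to $\|S_n\|$, letting $m\to\infty$ proves the claim.

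## 4. Application: empirical integral operators

Let $K$ be a measurable, symmetric, positive definite kernel on a probability space $(S,\Pi)$. Assume that its reproducing kernel Hilbert space is separable and that $\kappa:=\sup_xK(x,x)<\infty$. Write $K_x:=K(\cdot,x)$. Given an i.i.d. sample $Y_1,\dots,Y_n$ from $\Pi$, set
$$
T_i:=\langle\,\cdot\,,K_{Y_i}\rangle K_{Y_i},\qquad L_K:=\mathbb ET_1,\qquad L_{K,n}:=\frac1n\sum_{i=1}^nT_i.
$$
Here $L_K$ is the integral operator with kernel $K$, and $\operatorname{tr}L_K=\mathbb EK(Y_1,Y_1)$.

Both $T_i$ and $L_K$ lie between $0$ and $\kappa I$. Consequently,
$$
\|T_i-L_K\|\le\kappa,\qquad\mathbb E(T_i-L_K)^2\preceq\mathbb ET_i^2\preceq\kappa L_K.
$$
Applying the operator form of Theorem 2.1 to $X_i=(T_i-L_K)/\kappa$, with $\sigma^2=nv/\kappa$ and $r=\operatorname{tr}L_K/v$, gives the following.

**Corollary 4.1.** *Under these assumptions, if $0<\|L_K\|\le v\le\operatorname{tr}L_K$, then for every $t>0$,*
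$$
\mathbb P\big(\|L_{K,n}-L_K\|>t\big)\le\frac{2\operatorname{tr}L_K}{v}\exp\Big(-\frac{nt^2}{2\kappa(v+t/3)}\Big).
$$

The case $v=\operatorname{tr}L_K$ implies Corollary 4.1 of [Min11].
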